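\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\prox}{\mathrm{prox}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{The Optimal Exponent for Escaping Saddle Points\\ with Proximal Linear Steps}
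\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang and Zhu gave a bound of $\tilde O(\epsilon^{-2})$ proximal linear steps for finding an $\epsilon$-approximate local minimum of a weakly convex function, assuming that the step map has a Lipschitz Jacobian. For gradient steps the optimal exponent is $7/4$. We determine the optimal exponent for proximal linear steps, and it is neither of these. For step size $\eta$, model error $\beta$ and $\mu$-weakly convex models with $\mu\le\beta$, it is
\[
\frac32+\frac{\pi}{4(\pi-\theta^\star)},\qquad\text{where}\quad \sin\theta^\star=\frac{\eta(\beta+\mu)}{1+\eta\beta}.
\]
This equals $9/5$ for convex models with $\eta=1/\beta$, and it takes every value in $(7/4,2)$. The lower bound holds for randomized algorithms in polynomial dimension. For deterministic algorithms it holds even when exact gradients and proximal points are also available.
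\end{abstract}

\section{Introduction}

The cost of escaping saddle points of smooth functions is now well understood. When the gradient and the Hessian are Lipschitz, perturbed gradient descent reaches an $\epsilon$-second-order stationary point in $\tilde O(\epsilon^{-2})$ steps \cite{jin21}. Jin et al.\ \cite{jin18} reduced this to $\tilde O(\epsilon^{-7/4})$ by adding momentum. Carmon et al.\ \cite{cdhs} proved a lower bound of order $\epsilon^{-12/7}$. Recently Zhou \cite{zhou} raised it to $\epsilon^{-7/4}$, and Zhang et al.\ \cite{zhang} extended that bound to randomized algorithms.

Less is known for weakly convex composite functions, where the proximal linear step $S$ replaces the gradient step. Drusvyatskiy and Paquette \cite{dp} analyzed its $O(\epsilon^{-2})$ rate for first-order stationarity. Davis and Drusvyatskiy \cite{dd} showed that proximal methods avoid active strict saddles. Huang and Zhu \cite{hz} defined approximate local minima through the eigenvalues of $\nabla S$, and gave the bound $O(\epsilon^{-2}\log^4 d)$ when $\nabla S$ is Lipschitz. Davis et al.\ \cite{ddd} obtained the same exponent under a smoothness assumption on the Moreau envelope. For a gradient step, a Lipschitz $\nabla S$ is the same thing as a Lipschitz Hessian. The known bounds therefore place the optimal exponent in $[7/4,2]$, and the analogy suggests $7/4$.

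In this paper we show that the analogy fails. Away from critical points $\nabla S$ can have nonreal eigenvalues, and their angle limits acceleration. Our {\bf main contributions} are the following.
\begin{enumerate}
\item We identify the largest angle $\theta^\star$ that the assumptions of \cite{hz} allow. Every smaller angle occurs: after scaling, and apart from a cutoff near the minimizer, a slowly varying vector field that stays this close to a gradient is an \emph{exact} proximal linear step.
\item We prove a lower bound for every exponent below $p^\star=\frac32+\frac{\pi}{4(\pi-\theta^\star)}$. No use of momentum, extrapolation, restarts or perturbations brings these steps down to $\epsilon^{-7/4}$.
\item We give an algorithm that attains every exponent above $p^\star$, with the same fourth power of the logarithm as in \cite{hz}. It only evaluates $S$ and needs no smoothness of the objective.
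\end{enumerate}

Several ingredients come from earlier work. For linear systems, the effect of a spectral angle on Krylov methods was studied by Beckermann et al.\ \cite{bgt}, and Chen et al.\ \cite{chen} determined the resulting matrix--vector complexity. Low-degree approximation of powers goes back to Newman and Rivlin \cite{nr}, and Cowal et al.\ \cite{cmp} treat complex domains. Our chain of gated blocks follows \cite{cdhs,zhou} and, most closely, \cite{zhang}, which also builds its (symmetric) blocks by duality and hides them by high multiplicity. The link between cyclic monotonicity and angles is due to Asplund \cite{asplund}. Ratliff et al.\ \cite{ratliff} observed that Nash's embedding theorem represents metrics in Gauss--Newton form.

\textbf{Notation:} $\norm{\cdot}$ is the Euclidean norm or the induced operator norm, and $\BB_x(r)$ is the closed ball of radius $r$ around $x$. Smooth means $C^\infty$. The Moreau envelope is $f_\lambda(x)=\min_y f(y)+\frac1{2\lambda}\norm{y-x}^2$, with minimizer $\prox_{\lambda f}(x)$. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the problem parameters of Section~\ref{sec:alg} and on a fixed angle $\theta$. They never depend on $d$, $\epsilon$ or the failure probability $\delta$.

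\section{An Accelerated Perturbed Proximal Algorithm}\label{sec:alg}

We minimize $f(x)=h(F(x))+m(x)$ over $\RR^d$, where $h$ is convex, $F$ is $C^2$ and $m$ is weakly convex. The model, the step and the residual are
\begin{gather*}
f_x(y)=h\big(F(x)+\nabla F(x)(y-x)\big)+m(y),\\
S(x)=\argmin_y\ f_x(y)+\tfrac1{2\eta}\norm{y-x}^2,\qquad G(x)=x-S(x).
\end{gather*}
Fix $\beta,\eta,\rho,r_0,\Delta>0$ and $0\le\mu\le\beta$, and put $\ell=\beta+\mu$. We require $\eta\ell<2$, which makes $S$ a descent step, and we fix $\lambda\in(0,1/\ell)$.

\begin{assumption}\label{ass}
\begin{enumerate}
\item Each $f_x$ is closed, proper and $\mu$-weakly convex, and
\[f(y)-\tfrac\beta2\norm{y-x}^2\le f_x(y)\le f(y)+\tfrac\beta2\norm{y-x}^2\quad\text{for all }x,y.\]
\item If $\norm{G(x)}\le r_0$, then $\nabla S$ exists and is $\eta\rho$-Lipschitz on $\BB_x(r_0)$.
\item $f(0)-\inf f\le\Delta$.
\end{enumerate}
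\end{assumption}

Parts 1 and 2 are the model and Lipschitz hypotheses of \cite{hz}, with the neighborhood made explicit in the manner of \cite{ddd}. Replacing $f(x)$ by $\eta^3\rho^2f(x/(\eta\rho))$ turns $(\eta,\rho,\beta,\mu,\lambda,\epsilon)$ into $(1,1,\eta\beta,\eta\mu,\lambda/\eta,\eta^2\rho\epsilon)$. \emph{The algorithm, the lemmas and the proofs are written for $\eta=\rho=1$.}

Near a point $x$, the successive increments of the iteration $y\mapsto S(y)$ are close to $A^jv_0$, where $A=\nabla S(x)$ and $v_0$ is the first increment. Algorithm~\ref{alg} replaces $A^j$ by a polynomial $P_j(A)=\sum_ip_{ji}A^i$ of much lower degree. Its parameters are given in Theorem~\ref{thm:upper}.

\begin{algorithm}[ht]
\caption{Accelerated Perturbed Proximal Algorithm}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} horizon $J$, radius $r$, polynomials $P_0=1,P_1,\dots,P_{J-1}$, accuracy $\nu$. Set $x=0$.
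\LOOP
\STATE Begin an epoch: draw $\xi\sim\mathrm{Uniform}(\BB_0(r^2))$, and set $v_0=S(x)-x+\xi$, $y_0=x$.
\FOR{$j=0,\dots,J-1$}
\STATE Compute $v_j\approx P_j(\nabla S(x))v_0$ by \eqref{eq:fd}, and set $y_{j+1}=y_j+v_j$.
\STATE If $\sum_{i\le j}\norm{v_i}^2>r^2/J$, \emph{exit}: set $x\leftarrow y_{j+1}$ and begin the next epoch.
\ENDFOR
\STATE If $\norm{G(x)}\le J^{-2}$, \textbf{return} $x$. Otherwise set $x\leftarrow y_j$, where $j<J$ minimizes $\norm{v_j}$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Products with the Jacobian are computed as needed by finite differences:
\begin{equation}\label{eq:fd}
k_0=v_0,\qquad k_{i+1}=\frac{S(x+t_ik_i)-S(x)}{t_i},\qquad v_j=\sum_ip_{ji}k_i .
\end{equation}
Here $t_i>0$ satisfies $t_i\norm{k_i}\le r_0$ and $t_i\norm{k_i}^2\le\nu$. An epoch thus evaluates $S$ at most $1+\max_j\deg P_j$ times.

\section{$\epsilon$-Approximate Local Minima and the Spectral Angle}

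\begin{definition}[\cite{hz}]\label{def}
A point $x$ is an $\epsilon$-approximate local minimum if $\norm{\nabla f_\lambda(x)}\le\epsilon$ and $\lambda_{\max}(\nabla S(x))<1+\eta\sqrt{\rho\epsilon}$.
\end{definition}

Our upper bound controls the spectral radius of $\nabla S(x)$, and our lower bounds use only the first condition. The results therefore do not depend on how $\lambda_{\max}$ is read for a nonreal spectrum. For $\theta\in(0,\pi/2)$ define
\[
\alpha=2-\frac{2\theta}\pi,\qquad p(\theta)=\frac32+\frac1{2\alpha}=\frac32+\frac{\pi}{4(\pi-\theta)},\qquad \theta^\star=\arcsin\frac{\eta\ell}{1+\eta\beta}.
\]

Here is some intuition for $\theta^\star$. Let $\eta=1$, $\mu=0$ and $f(y)=\ip gy$. Given a vector $G$, put $w=g-G$ and add the kink $\max\{0,|\ip w{y-x}|-\ip wG\}$ to the exact model. If $\norm w^2\le2\beta\ip wG$, the kink is at most $\frac\beta2\norm{y-x}^2$ and the step becomes $x-G$. This condition reads $\norm{g-(1+\beta)G}\le\beta\norm G$, so the step can be turned away from $-g$ by the angle $\theta^\star$. The next lemma shows that the spectrum cannot turn further, even for nonsmooth $f$.

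\begin{lemma}[Excluded eigenvalues]\label{lem:excl}
For $\theta\in(\theta^\star,\pi/2)$ there are constants $\kappa,\sigma\in(0,1)$ with the following property. Let $\zeta=e^{-a-ib}$, where $0<|b|\le\pi$ and $|a|\le\min\{\kappa,|b|\cot\theta\}$. If $\norm{G(y)}\le\sigma^2b^2$, then
\[\norm{(\nabla S(y)-\zeta I)w}\ge\sigma|b|\,\norm w\quad\text{for all }w\in\CC^d.\]
\end{lemma}

The part of the unit disc left by this lemma is contained in
\[
\Omega=\{0\}\cup\big\{e^{-a-ib}:\ |b|\le\pi,\ a\ge\min\{\kappa,|b|\cot\theta\}\big\}.
\]
This set meets the unit circle only at $1$, where it has a corner of exterior angle $\pi\alpha$.

\begin{lemma}[Approximating powers]\label{lem:poly}
If $\max\{1,\log j\}\le M\le j$, there is a real polynomial $P_{j,M}$ of degree at most $\min\{j,CM(j/M)^{1/\alpha}\}$ such that $|P_{j,M}(\zeta)-\zeta^j|\le e^{-M}$ on $\Omega$.
\end{lemma}

\section{Main Results}

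\subsection{Lower Bounds}

The \emph{step oracle} answers a query $x$ with the vector $S(x)$ and the numbers $f(x)$, $f_\lambda(x)$ and $\norm{\nabla f_\lambda(x)}$. This includes everything used by the algorithm of \cite{hz}. The \emph{extended oracle} also returns $\partial f(x)$ and $\prox_{\lambda'f}(x)$ for all $\lambda'\in(0,1/\ell)$. Queries and outputs may be arbitrary points.

We call an instance \emph{benign} if it has the following properties.
\begin{itemize}
\item Assumption~\ref{ass} holds, and $\nabla S$ is $\eta\rho$-Lipschitz on all of $\RR^d$.
\item $f$ is smooth and coercive, and its only critical point $x^\star$ is a nondegenerate minimizer.
\item $m$ is quadratic, and $h$ is linear near $F(x^\star)$.
\end{itemize}
The strict saddle and active manifold hypotheses of \cite{hz} then hold trivially.

\begin{theorem}\label{thm:lower}
Let $0<\theta<\theta^\star$. There is $c>0$ such that the following hold for all sufficiently small $\epsilon$.
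\begin{enumerate}
\item In some dimension $d\le\epsilon^{-18}$ there is a distribution over benign instances on which every randomized algorithm making at most $c\epsilon^{-p(\theta)}$ step oracle calls outputs, with probability at least $9/10$, a point with $\norm{\nabla f_\lambda(x)}>\epsilon$.
\item In some dimension $d\le\epsilon^{-2}$, every deterministic algorithm making at most $c\epsilon^{-p(\theta)}$ extended oracle calls outputs, on some benign instance, a point with $\norm{\nabla f_\lambda(x)}>\epsilon$.
\end{enumerate}
\end{theorem}

\subsection{A Matching Upper Bound}

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass} holds, and let $\theta^\star<\theta<\pi/2$. In the units $\eta=\rho=1$, let $\epsilon,\delta\in(0,1)$ and set
\[
\iota=C_1\log\frac{2d}{\epsilon\delta},\qquad J=\Big\lceil\frac{2\iota}{\sqrt\epsilon}\Big\rceil+1,\qquad r=\frac{c_1}J,\qquad
P_j(\zeta)=\begin{cases}\zeta^j,&j\le13\iota,\\ e^{8\iota}P_{j,13\iota}(e^{-8\iota/j}\zeta),&j>13\iota,\end{cases}
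\]
and $\nu=e^{-4\iota}/(J\max_j\sum_i|p_{ji}|)$. Here the constant $c_1$ is small enough, and then $C_1$ is large enough. With probability at least $1-\delta$, Algorithm~\ref{alg} returns an $\epsilon$-approximate local minimum after $O(\epsilon^{-p(\theta)}\iota^4)$ evaluations of $S$.
\end{theorem}

Since the dimension in Theorem~\ref{thm:lower} is polynomial in $1/\epsilon$, the two theorems give the exponent.

\begin{corollary}
Consider the $p$ for which $\epsilon^{-p}\,\mathrm{polylog}(d/\epsilon)$ step oracle calls suffice to find an $\epsilon$-approximate local minimum with probability $2/3$ under Assumption~\ref{ass}. Their infimum is $p^\star=p(\theta^\star)$.
\end{corollary}

\begin{remark}
For $\mu=0$ and $\eta=1/\beta$ we get $\theta^\star=\pi/6$ and $p^\star=9/5$. For $\mu=\beta$, the exponent runs through $(7/4,2)$ as $\eta\beta$ runs through $(0,1)$. For the step sizes $1/\eta>\frac72\beta+3\mu$ of \cite{hz} we have $\sin\theta^\star<4/15$, so $1.75<p^\star<1.78$.
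\end{remark}

\subsection{Proof Sketch}

Both bounds multiply about $\epsilon^{-3/2}$ stages by a cost of about $\epsilon^{-1/(2\alpha)}$ per stage. For the upper bound, Lemmas~\ref{lem:excl} and~\ref{lem:poly} show that the points $y_j$ form an approximate orbit of $S$. The next lemma shows that such an orbit makes progress, in the spirit of ``improve or localize'' \cite{jin18,jin21}.

\begin{lemma}[Inexact descent]\label{lem:descent}
Let $c_0=(2-\ell)/4$ and $\cV(x)=f(S(x))+c_0\norm{G(x)}^2$. Then $\inf f\le\cV\le f$, $\norm{\nabla f_\lambda}\le C\norm G$, and
\[\cV(x')\le\cV(x)-c_0\norm{G(x)}^2+C\norm{x'-S(x)}^2\quad\text{for all }x,x'.\]
\end{lemma}

For the lower bound, we construct a function and a rotated copy $H$ of its gradient that reveals new directions one at a time. The following lemma turns $H$ into a proximal linear step.

\begin{lemma}[Realization]\label{lem:real}
Let $\mu<\beta$ and $0<s<\sin\theta^\star$. There is $\tau>0$ with the following property. Let $f$ be smooth and coercive with exactly one critical point $x^\star$. Let $H$ be a smooth vector field, and let $\chi:\RR^d\to[0,1]$ be smooth and zero near $x^\star$. Suppose that everywhere
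\[\norm{\nabla f-H}\le s\norm H,\qquad \max\{\norm{\nabla^2f},\ \norm{\nabla H},\ \norm{\nabla\chi}\norm H\}\le\tau .\]
Put $m=-\frac\mu2\norm\cdot^2$ and $h(y_1,y_2,y_3)=y_1+\max\{0,\norm{y_2}-y_3\}$, where $y_2$ is a vector. Then there is a smooth $F$ such that $f=h\circ F+m$, part 1 of Assumption~\ref{ass} holds, $h$ is linear near $F(x^\star)$, and
\begin{equation}\label{eq:G}
G=\frac{\chi}{1+\beta}H+\frac{1-\chi}{1-\mu}\nabla f .
\end{equation}
\end{lemma}

This lemma does not need a Lipschitz Hessian. For the extended oracle we use that freedom to flatten $f$ in the undiscovered directions, while leaving $H$ unchanged.

\section{Conclusion and Future Directions}

We have determined how far the exponent of \cite{hz} can be lowered for proximal linear steps when $\mu\le\beta$. Our bounds match up to a factor $\epsilon^{-o(1)}$ and logarithms of the dimension. They leave the following questions open.
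\begin{enumerate}
\item Our hard maps $F$ satisfy the model inequality of \cite{hz}. We do not claim the stronger condition $\mathrm{Lip}(h)\,\mathrm{Lip}(\nabla F)\le\beta$ used in \cite{dp}. What is the exponent under that condition?
\item Does Theorem~\ref{thm:lower} hold for randomized algorithms with the extended oracle, or for algorithms that may vary $\eta$ or inspect $\nabla F$?
\item What is the exact angle when $\mu>\beta$?
\end{enumerate}

\appendix
\section{Preliminaries}

Under Assumption~\ref{ass}, $f=\sup_x(f_x-\frac\beta2\norm{\cdot-x}^2)$ is closed and $\ell$-weakly convex. For $t<1/\ell$ the envelope $f_t$ is $C^1$, and $\nabla f_t(x)=(x-\prox_{tf}(x))/t$ is Lipschitz with constant $\max\{1/t,\ell/(1-t\ell)\}$ \cite{dd}.

Write $S=S(x)$ and $G=G(x)$. Since $G\in\partial f_x(S)$, we have $f_x(y)\ge f_x(S)+\ip G{y-S}-\frac\mu2\norm{y-S}^2$. The model inequality and $y-x=(y-S)-G$ then give, for all $y$,
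\begin{align}
f(y)&\ge f_x(S)+(1+\beta)\ip G{y-S}-\tfrac\ell2\norm{y-S}^2-\tfrac\beta2\norm G^2\label{eq:b1}\\
&\ge f(S)+(1+\beta)\ip G{y-S}-\tfrac\ell2\norm{y-S}^2-\beta\norm G^2.\label{eq:b2}
\end{align}

We fix a smooth $\psi$ that is $0$ on $(-\infty,\frac14]$, is $1$ on $[\frac12,\infty)$, and increases strictly in between. We also use three standard facts.

\textbf{(F1) Nash's theorem \cite{nash}.} Every smooth Riemannian manifold, compact or not, has a smooth isometric immersion into some $\RR^k$. Applying $t\mapsto k^{-1/2}(\cos\sqrt kt,\sin\sqrt kt)$ to each coordinate gives one into a unit sphere.

\textbf{(F2) Conformal maps at a corner \cite[Theorem 3.9]{pom}.} Let $\Xi$ map $\{|w|>1\}$ conformally onto the exterior of a piecewise analytic Jordan curve, fixing $\infty$. Then $\Xi$ extends to a homeomorphism of the closures. If the exterior angle at $\Xi(1)$ is $\pi\alpha>0$, then $(\Xi(w)-\Xi(1))/(w-1)^\alpha$ has a finite nonzero limit as $w\to1$.

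\textbf{(F3) Queries to random rotations.} Let $W_1,W_2,\dots$ be independent Haar orthogonal matrices, accessed by adaptive forward queries $v\mapsto W_lv$ and backward queries $v\mapsto W_l^\top v$. Let $Y_l$ be the span of the forward inputs and backward outputs for $W_l$. Given the transcript, the $W_l$ are independent, and $W_l:Y_l^\perp\to(W_lY_l)^\perp$ is a uniformly random isometry. This follows by induction from the invariance of Haar measure.

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{thm:lower}}

Lowering $\mu$ only shrinks the class of instances. As $\theta<\theta^\star$ is strict, we may therefore assume $\mu<\beta$. Fix $s\in(\sin\theta,\sin\theta^\star)$. Let $n$ be a large integer, on which no constant will depend, and put
\[\Lambda=n^\alpha,\qquad T=\lceil\Lambda^3\rceil,\qquad D=T(n+1).\]
We regard $E=\CC^{n+2}$ as a real Euclidean space.

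\begin{lemma}[One block]\label{lem:block}
There are unit vectors $\vb,\vc_0\in E$ and a matrix $A=\mathrm{diag}(\zeta_k)$ with $\re\zeta_k\ge1$, $|\arg\zeta_k|\le\theta$ and $|\zeta_k|\le5\Lambda$, such that
\[\ip{\vc_0}{A^{-1}\vb}=\tfrac1{32},\qquad \ip{\vc_0}{A^j\vb}=0\quad(0\le j<n).\]
\end{lemma}

\begin{proof}
Let $w_0=1-1/n$ and $\zeta(w)=1-w_0\Lambda(1-w)^\alpha/w$, so that $\zeta(w_0)=0$. For $0\le t\le2\pi$,
\[\zeta(e^{-it})=1+w_0\Lambda\,(2\sin\tfrac t2)^\alpha e^{i(t-\pi)\theta/\pi}.\]
Hence the points of the image $K$ of the unit circle satisfy the three stated bounds.

Let $q$ be a polynomial of degree at most $n$. The function $w^nq(\zeta(w))/(1+\frac1n-w)^\alpha$ is analytic in the unit disc and continuous on its closure. On the circle $|1+\frac1n-w|\ge\max\{\frac1n,|1-w|\}$, so $|\zeta(w)|\le2\Lambda|1+\frac1n-w|^\alpha$. The maximum principle at $w_0$ gives
\[w_0^n|q(0)|(n/2)^\alpha\le2\Lambda\max_K|q(\zeta)/\zeta|.\]
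Since $w_0^n\ge\frac14$ and $2^\alpha\le4$, we get $|q(0)|\le32\max_K|q(\zeta)/\zeta|$.

Consider the convex hull in $\RR^{n+1}$ of the vectors $(\re\,\omega\zeta^j)_{j=-1}^{n-1}$ with $\zeta\in K$ and $|\omega|=1$. Its support function at $(\gamma_j)$ is $\max_K|\sum_j\gamma_j\zeta^j|\ge\gamma_{-1}/32$. It therefore contains $(\frac1{32},0,\dots,0)$. By Carath\'eodory's theorem this point is a convex combination, with weights $\pi_k$, of $n+2$ vectors given by pairs $(\zeta_k,\omega_k)$. Take $\vb=(\sqrt{\pi_k})_k$ and $\vc_0=(\sqrt{\pi_k}\,\bar\omega_k)_k$.
\end{proof}

\paragraph{The chain.} Let $B=\mathrm{diag}(\re\zeta_k)\succeq I$ and $R=AB^{-1}$. Then
\[\norm{I-R^{-1}}\le\sin\theta,\qquad\norm{R^{-1}}\le1,\qquad\norm R\le1/\cos\theta .\]
Choose positive multiples $\va$ of $R^{-1}\vb$ and $\vc$ of $\vc_0$ with $\ip\va{B^{-1}\va}=\ip\vc{B^{-1}\va}=1$. Since $B^{-1}R^{-1}=A^{-1}$, Lemma~\ref{lem:block} and the Cauchy--Schwarz inequality give $\norm\va,\norm\vc\le32$ and $\ip\vc{B^{-1}\vc}\ge1$.

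Let $\cE=E^{2T}$, of real dimension $d_0\le8D$, and let $A,B,R$ act blockwise. Fix a smooth $\varphi\ge0$ whose derivative is compactly supported, lies in $[0,1]$, and equals $1$ on $[-1,2]$. For $z=(z^1,\dots,z^{2T})$ put $p_i=\ip\va{z^i}$, $q_i=\ip\vc{z^i}$ and $q_0=1$. Define
\[
V(z)=-\sum_{i=1}^{2T}\psi(q_{i-1})\varphi(p_i),\qquad\Phi(z)=\tfrac12\ip z{Bz}+V(z).
\]
Each block occurs in at most two terms of $V$. Hence $|V|=O(T)$, $\norm{\nabla V}=O(\sqrt T)$ and $\norm{\nabla^2V},\norm{\nabla^3V}=O(1)$. Block $i$ of $-\nabla V$ is $P_i\va+Q_i\vc$, where
\[P_i=\psi(q_{i-1})\varphi'(p_i)\in[0,1],\qquad Q_i=\psi'(q_i)\varphi(p_{i+1})\ge0,\qquad Q_{2T}=0.\]

We split $\cE$ into orthogonal \emph{levels}. In one block, the flag $\mathrm{span}(\vb,\dots,A^{j-1}\vb)$ for $1\le j\le n$, followed by $E$, defines $n+1$ levels. The vector $\vb$ lies in the first and $\vc$ in the last. The first $T$ blocks give levels $1,\dots,D$ in order. The remaining $T$ blocks together form level $D+1$. Subscripts, as in $z_l$, $z_{>l}$ and $\cE_{\le l}$, refer to levels. Let $z^\star$ have every block equal to $B^{-1}\va$. Then $\norm{z^\star}=O(\sqrt T)$ and $\norm{z^\star_{D+1}}\ge\sqrt T/32$.

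\begin{lemma}\label{lem:chain}
\begin{enumerate}
\item Let $0\le l\le D$. Then $A\cE_{\le l}\subseteq\cE_{\le l+1}$. If $\norm{z_{>l}}\le\frac1{128}$, then $R\nabla V(z)\in\cE_{\le l+1}$.
\item If $\norm{\nabla\Phi(z)}\le\frac1{320}$, then $\nabla\Phi(z)=B(z-z^\star)$. The only critical point of $\Phi$ is $z^\star$, and $\nabla^2\Phi(z^\star)=B$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The first claim follows from the definition of the levels. For the second, $q_i\le\frac14$ unless block $i$ lies in $\cE_{\le l}$. So $Q_i\ne0$ only for such blocks. Likewise $P_i\ne0$ only if $i=1$ or block $i-1$ lies in $\cE_{\le l}$. In that case $R\va$, a multiple of $\vb$, has level at most $l+1$ in block $i$.

2. Pair block $i$ of $\nabla\Phi$ with $B^{-1}\va$ and with $B^{-1}\vc$. This gives $|p_i-P_i-Q_i|\le0.1$ and $q_i\ge P_i+Q_i-0.1$. Suppose $\psi(q_{i-1})=1$, as is true for $i=1$. We have $p_i\ge-0.1$. If $p_i\le2$ then $P_i=1$, and otherwise $P_i+Q_i\ge1.9$. In both cases $q_i\ge0.9$. Hence $\psi(q_i)=1$ and $Q_i=0$, so $p_i\le1.1$ and $P_i=1$. Induction on $i$ proves the formula. Finally, $p_i=q_i=1$ at $z^\star$, so the formula also holds near $z^\star$.
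\end{proof}

\paragraph{From vector fields to instances.} Let $\Psi$ be a smooth function and $H$ a smooth vector field. We call $(\Psi,H)$ \emph{admissible} if the following hold for some $x^\star$, with $\cB=\BB_{x^\star}(\sqrt T/64)$.
\begin{itemize}
\item[(A1)] $\Psi$ is coercive and $\Psi(0)-\min\Psi=O(T)$. Its only critical point is $x^\star$, $\nabla^2\Psi(x^\star)\succ0$, and $\norm{\nabla\Psi}\ge c$ outside $\cB$.
\item[(A2)] $\norm{\nabla\Psi-H}\le s\norm H$.
\item[(A3)] $\norm{\nabla^2\Psi},\norm{\nabla H}=O(\Lambda)$ and $\norm{\nabla^2H}=O(1)$ everywhere, and $\norm{\nabla^3\Psi}=O(1)$ on $\cB$.
\end{itemize}

\begin{lemma}\label{lem:scale}
Let $(\Psi,H)$ be admissible and let $\tau_1>0$ be a small enough constant. Then $f(x)=\tau_1\Lambda^{-3}\Psi(\Lambda x)$ is the objective of a benign instance such that, whenever $\Lambda x\notin\cB$,
\[G(x)=\frac{\tau_1H(\Lambda x)}{(1+\beta)\Lambda^2},\qquad\norm{\nabla f_\lambda(x)}\ge\frac{c\tau_1}{2\Lambda^2}.\]
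\end{lemma}

\begin{proof}
Let $\chi(x)=\psi(64\norm{x-x^\star}/\sqrt T)$. Its first two derivatives vanish outside $\cB$ and are $O(T^{-1/2})$ and $O(T^{-1})$. By (A2), $H(x^\star)=0$. So $\norm H$ and $\norm{\nabla\Psi}$ are $O(\Lambda\sqrt T)$ on $\cB$.

For the triple $f$, $\tau_1\Lambda^{-2}H(\Lambda\,\cdot)$, $\chi(\Lambda\,\cdot)$, the three quantities that Lemma~\ref{lem:real} requires to be small are $O(\tau_1)$. So that lemma applies. Differentiating \eqref{eq:G} twice gives $\norm{\nabla^2G}=O(\tau_1(1+\Lambda/\sqrt T))\le1$. The initial gap is $O(\tau_1T/\Lambda^3)\le\Delta$. Finally $\nabla f_\lambda(x)=\nabla f(x-\lambda\nabla f_\lambda(x))$, so $\norm{\nabla f}\le(1+O(\tau_1))\norm{\nabla f_\lambda}$.
\end{proof}

Take $n=\lfloor c'\epsilon^{-1/(2\alpha)}\rfloor$ with $c'$ small. Then $\norm{\nabla f_\lambda(x)}>\epsilon$ whenever $\Lambda x\notin\cB$, and $D\asymp\epsilon^{-p(\theta)}$. From now on we use the variable $\Lambda x$ and count the output as a query. It suffices to keep the first $D$ queries outside $\cB$.

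\begin{proof}[Proof of part 1]
\emph{The instance.} Use a basis of $\cE$ adapted to the levels. On $d_0\times N$ matrices $X$ with the Frobenius norm, write $z=Xe_1$ and define
\[
\Psi(X)=\tfrac12\ip X{BX}+V(z),\qquad H(X)=AX+\big(1-\psi(\norm X/T)\big)R\nabla V(z)e_1^\top .
\]
Lemma~\ref{lem:chain} and the bounds on $V$ give (A1) and (A3), with $x^\star=z^\star e_1^\top$. If $\norm X\le T/4$, then $\nabla\Psi=R^{-1}H$. Otherwise $\norm H\ge T/4-O(\sqrt T)$ and $\norm{\nabla\Psi-R^{-1}H}=O(\sqrt T)$. So (A2) holds for large $n$.

Let $W_1,\dots,W_D$ be independent Haar orthogonal $N\times N$ matrices. Put $U_1=I$, $U_{l+1}=W_lU_l$ and $u_l=U_le_1$. Let $\mathcal U$ be the isometry that applies $U_l$ to each row of level $l$. We rotate the instance of Lemma~\ref{lem:scale} by $\mathcal U$. By conditioning on its random seed, we may assume that the algorithm is deterministic.

\emph{A simulated oracle.} In round $t\le D$ we answer the query $x$ as follows. First make the forward query $W_tu_t$, and the forward query $W_lx_k$ for each row $x_k$ of level $l\le D$. Then apply $W_{l-1}^\top,\dots,W_1^\top$ successively to each row of each level $l$.

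This yields $U_{l'}U_l^\top x_k$ for all levels $l'\le l+1$. It therefore determines $X=\mathcal U^{-1}x$, and with it the three numbers that the oracle returns. By Lemma~\ref{lem:chain} it also determines $\mathcal U(AX)$. We report the step given by the formula of Lemma~\ref{lem:scale}, with $R\nabla V(z)$ projected onto $\cE_{\le t+1}$. This is computable because $u_1,\dots,u_{t+1}$ are known.

Call round $t$ \emph{good} if $\norm{z_{>t}}\le\norm X/(128T)$. In a good round there are two cases.
\begin{itemize}
\item If $\norm X\ge T$, the nonlinear term of $H$ vanishes, and $X\notin\cB$ for large $n$.
\item Otherwise $\norm{z_{>t}}\le\frac1{128}$. The projection changes nothing, by Lemma~\ref{lem:chain}, and $X\notin\cB$ because $\norm{z^\star_{D+1}}\ge\sqrt T/32$.
\end{itemize}
So if all simulated rounds are good, the true run equals the simulated run and stays outside $\cB$.

\emph{All rounds are likely to be good.} Each $W_l$ receives at most $Q=D(d_0+1)$ queries. Put $\gamma=\sqrt{Q/(N-Q)}$. Let $Y_l^t$ be the space $Y_l$ of (F3) after round $t$. Write $\Pi_Y$ for the projection onto $Y$, and $[v]=(\mathbb E\norm v^2)^{1/2}$. Set $e(l,t)=[\Pi_{Y_l^t}u_l]$, so that $e(l,0)=0$.

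Let $l\ge2$, and let $Y$ be a subspace of dimension at most $Q$ determined by the first $t-1$ rounds. Condition on those rounds and on $W_1,\dots,W_{l-2}$, which determine $u_{l-1}$. By (F3), $W_{l-1}$ maps the component of $u_{l-1}$ orthogonal to $Y_{l-1}^{t-1}$ to a uniformly random direction in a space of dimension at least $N-Q$. Hence
\begin{equation}\label{eq:overlap}
[\Pi_Yu_l]\le e(l-1,t-1)+\gamma .
\end{equation}
Apply this to the span of $Y_l^{t-1}$ and the forward inputs to $W_l$ in round $t$. Each subsequent backward query adds at most one direction to $Y_l$. By (F3), given the past, this direction is uniform in $Y_l^\perp$ and independent of $u_l$. So it adds at most $1/(N-Q)$ to the expected squared projection. Thus $e(l,t)\le e(l-1,t-1)+2\gamma$, and $e(l,t)\le2t\gamma$ for $l>t$.

Now let $x_k$ be a row of level $l>t$ of the query in round $t$. The corresponding entry of $z$ is $\ip{x_k}{u_l}$. Using \eqref{eq:overlap} with $Y=\mathrm{span}(x_k)$ and summing over the rows gives $\mathbb E(\norm{z_{>t}}^2/\norm X^2)\le4d_0D^2\gamma^2$, with $0/0=0$. By Markov's inequality, some round is bad with probability at most $4d_0D^3\gamma^2(128T)^2$. This is below $1/10$ for $N=CD^8$ with $C$ a large integer. The dimension is $d_0N=O(D^9)\le\epsilon^{-18}$.
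\end{proof}

\begin{proof}[Proof of part 2]
\emph{Flattening $\Phi$.} On $\cE$ let $H=R\nabla\Phi$. By Lemma~\ref{lem:chain}, $H(\cE_{\le l})\subseteq\cE_{\le l+1}$. Let $L=C\Lambda$ bound $\norm{\nabla^2\Phi}$ and $\norm{\nabla H}$, and put
\[\varrho=\norm H/L,\qquad g=(\Phi-\Phi_{1/(2L)})/L .\]
The function $\varrho$ is $1$-Lipschitz and vanishes only at $z^\star$. The function $g$ is smooth by the implicit function theorem, and $\norm{\nabla^2g}\le3$. Taylor's inequality gives $\norm{\nabla\Phi}^2/(6L^2)\le g\le\norm{\nabla\Phi}^2/(2L^2)$. Thus $g\asymp\varrho^2$, and $\norm{\nabla g}\le\sqrt{6g}=O(\varrho)$.

Fix a small constant $\gamma>0$. In this proof, only constants with the subscript $\gamma$ depend on it. Put $\chi_1=1$, and for $2\le l\le D+1$ define
\[
t_l(z)=\norm{z_{\ge l-1}},\qquad\chi_l(z)=\psi\Big(1+\gamma\log\frac{t_l(z)^2}{g(z_{\le l-2})}\Big),
\]
with $\chi_l=0$ if $t_l=0$. These functions $\chi_l$ are smooth because $z_{\le l-2}\ne z^\star$. Let
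\[\Theta(z)=\sum_l\chi_l(z)z_l,\qquad\Psi=\Phi\circ\Theta .\]

\emph{Admissibility.} Fix $z$ and write $\varrho=\varrho(z)$. If $\chi_l(z)<1$, then $t_l\le Ce^{-1/(4\gamma)}\varrho(z_{\le l-2})$. As $|\varrho(z_{\le l-2})-\varrho|\le t_l$, it follows that
\begin{equation}\label{eq:tail}
\varrho(z_{\le l-2})\asymp\varrho,\qquad t_l\le\gamma\varrho .
\end{equation}
The derivatives of $\chi_l$ vanish at $z$ unless $l\in\mathcal J=\{l:0<\chi_l(z)<1\}$. For $l\in\mathcal J$,
\[t_l\ge ce^{-3/(8\gamma)}\varrho,\qquad\norm{\nabla\chi_l}\le C\gamma/t_l,\qquad\norm{\nabla^2\chi_l}\le C\gamma/t_l^2 .\]
These $t_l$ fall into $O(1/\gamma)$ dyadic ranges. Each range contributes at most $4$ to $\sum_{l\in\mathcal J}\norm{z_l}^2/t_l^2$, because its terms $\norm{z_l}^2$ sum to at most its largest $t_l^2$. Let $\mathcal D$ multiply level $l$ by $\chi_l(z)$. Since the levels are orthogonal,
\[
\norm{\nabla\Theta-\mathcal D}^2\le\sum_{l\in\mathcal J}\norm{z_l}^2\norm{\nabla\chi_l}^2\le C\gamma,\qquad\varrho\norm{\nabla^2\Theta}\le C_\gamma .
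\]

If every $\chi_l(z)$ is $1$, then $\nabla\Psi(z)=\nabla\Phi(z)=R^{-1}H(z)$. Otherwise let $l$ be the first level with $\chi_l(z)<1$. By \eqref{eq:tail}, $\norm{\Theta(z)-z}\le\gamma\varrho$, so $\norm{\nabla\Phi(\Theta(z))-\nabla\Phi(z)}\le\gamma\norm{H(z)}$. Also $H(z_{\le l-2})\in\cE_{\le l-1}$, so $\norm{(I-\mathcal D)H(z)}\le Lt_l\le\gamma\norm{H(z)}$. Therefore
\[
\norm{\nabla\Psi-H}\le\norm{\mathcal D(\nabla\Phi-H)}+C\sqrt\gamma\norm H\le(\sin\theta+C\sqrt\gamma)\norm H .
\]
This is (A2) for small $\gamma$. The chain rule gives $\norm{\nabla^2\Psi}\le C_\gamma L$.

On $\cB$ we have $t_l\ge\norm{z_{D+1}}\ge\sqrt T/64\ge\varrho$. So \eqref{eq:tail} forces $\Psi=\Phi$ there, which completes (A3). Condition (A1) follows from Lemma~\ref{lem:chain}, since $\Theta(0)=0$, $\norm{\Theta(z)-z}\le\gamma\norm{z-z^\star}$ and $\norm{\nabla\Psi}\ge(1-s)\norm{\nabla\Phi}$.

\emph{Each answer reveals one level.} Let $z\in\cE_{\le k}$ with $k\le D$, and let $\norm{z'-z}\le c_\gamma\varrho(z)$ with $c_\gamma$ small. For $l\ge k+2$ we have $t_l(z')\le c_\gamma\varrho(z)$ and $g(z'_{\le l-2})\asymp\varrho(z)^2$, so $\chi_l(z')=0$. For $l\le k+1$, the value $\chi_l(z')$ is unchanged when $z'_{\ge k+2}$ changes sign. Hence $\Psi$ is invariant under this reflection on the ball, and $\nabla\Psi(z)\in\cE_{\le k+1}$.

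In the present variable, the proximal point with parameter $\lambda'<1/\ell$ solves $\bar z=z-\lambda'\tau_1\Lambda^{-1}\nabla\Psi(\bar z)$. If $\tau_1$ is small in terms of $\gamma$, then $\norm{\bar z-z}=O(\tau_1\varrho(z))$ and $\bar z$ lies in the ball. By uniqueness it is fixed by the reflection, so $\bar z\in\cE_{\le k+1}$.

\emph{The adversary.} Let $d=d_0+D$. For a linear isometry $U:\cE\to\RR^d$ put $x^\perp=x-UU^\top x$. The pair
\[\Psi(U^\top x)+\tfrac12\norm{x^\perp}^2,\qquad UH(U^\top x)+x^\perp\]
is admissible by the same estimates. After query $t\le D$, define $U$ on level $t$, with image orthogonal to the earlier levels and to all queries so far. Define it on level $D+1$ in the same way at the end. Query $t$ then satisfies $U^\top x\in\cE_{\le t-1}$. So it lies outside $\cB$, and its answer depends only on the part of $U$ already defined. The run is therefore a true run on the final instance.
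\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Consider an epoch starting at $x$. We may assume $2r<r_0$. If $\norm{G(x)}>r_0$, the epoch exits at $j=0$, and we call it successful. Otherwise $A=\nabla S(x)$ exists, and we call the epoch successful if $\norm{A^iv_0}\ge e^{-\iota}\norm{A^i}$ for all $i<J$.

For a top right singular unit vector $w$ of $A^i$ we have $\norm{A^iv_0}\ge\norm{A^i}\,|\ip w{v_0}|$. The density of $\ip w\xi$ is at most $\sqrt d/r^2$. So an epoch fails with conditional probability at most $2J\sqrt d\,e^{-\iota}/r^2$.

We claim that in a successful epoch every computed $v_j$ satisfies
\begin{equation}\label{eq:acc}
\norm{v_j-A^jv_0}\le e^{-2\iota},\qquad\norm{v_j+G(y_j)}=\norm{y_{j+1}-S(y_j)}\le3r^2 .
\end{equation}
This is clear for $j=0$. Let $j\ge1$ and assume it for smaller indices. The epoch has not yet exited, so $\sum_{i<j}\norm{v_i}^2\le r^2/J$. Hence $\norm{y_i-x}\le r$ for $i\le j$. Also $\norm{A^iv_0}\le1$ for $i<j$, and so $\norm{A^i}\le e^\iota$ for $i<j$.

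In \eqref{eq:fd} we have $\norm{k_{i+1}-Ak_i}\le\nu$, so $\norm{k_i-A^iv_0}\le Je^\iota\nu$ for $i\le j$. Since $\deg P_j\le j$, it follows that $\norm{v_j-P_j(A)v_0}\le e^{-3\iota}$. This proves the first inequality in \eqref{eq:acc} when $j\le13\iota$.

Let $j>13\iota$ and $t=\iota/j$. We bound the resolvent of $A$ at every $\zeta=e^{-a-ib}$, $|b|\le\pi$, outside the interior of $e^{8t}\Omega$. Such a point has $a+8t\le\min\{\kappa,|b|\cot\theta\}$.
\begin{itemize}
\item If $a\le-4t$, then $\norm{A^{j-1}}\le\frac12|\zeta|^{j-1}$. The Neumann series gives $\norm{(\zeta I-A)^{-1}}\le2je^\iota$.
\item If $a>-4t$, then $|a|\le\min\{\kappa,|b|\cot\theta\}$ and $|b|\ge4\iota\tan\theta/j$. Some $i<j$ has $\norm{v_i}\le r/\sqrt{Jj}\le j^{-2}$. As $\iota$ is large, $\norm{G(y_i)}\le4j^{-2}\le\sigma^2b^2$ and $\norm{\nabla S(y_i)-A}\le r\le\sigma|b|/2$. Lemma~\ref{lem:excl} at $y_i$ gives $\norm{(\zeta I-A)^{-1}}\le2/(\sigma|b|)\le j$.
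\end{itemize}
So the spectrum of $A$ lies inside $e^{8t}\Omega$. On the boundary, which has length $O(1)$, the resolvent has norm at most $e^{2\iota}$ and $|P_j(\zeta)-\zeta^j|\le e^{-5\iota}$. Cauchy's formula gives $\norm{P_j(A)-A^j}=O(e^{-3\iota})$. The first inequality in \eqref{eq:acc} follows.

For the second inequality, Taylor expansion at $x$ gives
\[
\norm{y_{j+1}-S(y_j)}\le\norm\xi+\sum_{i<j}\norm{v_{i+1}-Av_i}+\tfrac12r^2\le\tfrac32r^2+2Je^{-\iota}\le3r^2 .
\]
The terms with $i\ge1$ use $\norm A\le e^\iota$, which is available because then $j\ge2$. This proves the claim.

By Lemma~\ref{lem:descent} and \eqref{eq:acc}, every computed $y_j$ satisfies
\[
\cV(y_j)\le\cV(x)-\frac{c_0}2\sum_{i<j}\norm{v_i}^2+CJr^4,\qquad\text{and}\qquad Jr^4=c_1^2\,\frac{r^2}J .
\]
For small $c_1$, a successful epoch that exits thus lowers $\cV$ by at least $c_0r^2/(4J)$. One that neither exits nor returns raises $\cV$ by at most half that amount. It also moves to a point with $\norm G\le r/J+3r^2\le J^{-2}$, so the next epoch exits or returns.

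Hence the algorithm returns within $O(J/r^2)=O(J^3)$ epochs if these are all successful. That has probability at least $1-O(J^6\sqrt d\,e^{-\iota})\ge1-\delta$. At the returned point $\norm{\nabla f_\lambda}\le CJ^{-2}\le\epsilon$. Moreover $\norm{A^{J-1}}\le e^\iota$, so the spectral radius of $A$ is at most $e^{\sqrt\epsilon/2}<1+\sqrt\epsilon$.

By Lemma~\ref{lem:poly}, an epoch costs $O(\iota\epsilon^{-1/(2\alpha)})$ evaluations. Since $J^3=O(\iota^3\epsilon^{-3/2})$, the theorem follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:excl}}

\begin{proof}
We choose a large integer $k$, then a small $b_0$, then a small $\sigma\le k^{-2}$, and we set $\kappa=\sigma b_0$. The constants below do not depend on these choices.

Suppose the conclusion fails for some $w$, normalized so that $\norm w^2=2$. Put $z=1-\zeta$, so that $|z|\asymp|b|$. Let $s=\sigma|b|$ and $\gamma=s|b|$. For $\xi\in\CC$ write $[\xi]=s\re(\xi w)$ and $x_\xi=y+[\xi]$. Taylor expansion at $y$ gives, for $|\xi|\le20$,
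\begin{equation}\label{eq:lin}
S(x_\xi)=x_{\zeta\xi}+O(\sigma\gamma),\qquad G(x_\xi)=[z\xi]+O(\sigma\gamma)=O(\gamma).
\end{equation}
For $z_1,z_2\in\CC$, the mean of $\ip{[z_1\xi]}{[z_2\xi]}$ over a circle centered at $0$ is $s^2|\xi|^2\re(z_1\bar z_2)$.

\emph{Case 1: $|b|\ge b_0$.} Apply \eqref{eq:b2} at $x_\xi$ with the test point $S(x_{e^{ib}\xi})$, where $|\xi|=1$. Since $|a|\le\sigma|b|$, we have $S(x_{e^{ib}\xi})-S(x_\xi)=[z\xi]+O(\sigma\gamma)$. Average over $\xi$. The values of $f$, which are bounded by \eqref{eq:b2}, cancel. We obtain
\[0\ge(1-\ell/2)s^2|z|^2-O(\sigma\gamma^2),\]
which is false for small $\sigma$.

\emph{Case 2: $|b|<b_0$.} Here we need a sharper lower bound on $f_x(S(x))$ than the one used in \eqref{eq:b2}. Let $\phi$ be the Moreau envelope of $f$ with parameter $k^{-2}$, and let $\hat q$ denote the corresponding proximal point of $q$. Let $\mathcal Q$ be the convex set of points within $C\sigma\gamma$ of $\{x_\xi:|\xi|\le10\}$, where $C$ is the constant in \eqref{eq:lin}.

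Each $q\in\mathcal Q$ is within $O(\sigma\gamma)$ of a point $S'=S(x_{\xi/\zeta})$. Comparing $\hat q$ with $S'$ and using \eqref{eq:b2},
\[
\tfrac{k^2}2\norm{\hat q-q}^2\le f(S')-f(\hat q)+O(k^2\sigma^2\gamma^2)\le O(\gamma^2+\norm{\hat q-q}^2).
\]
So $\norm{\hat q-q}=O(\gamma/k)$, and $\phi$ is $O(k\gamma)$-Lipschitz on $\mathcal Q$.

Let $x=x_\xi$ with $e^{-1}\le|\xi|\le e$, and write $S=S(x)$ and $G=G(x)$. Put
\[q=x+G/k\in\mathcal Q,\qquad u=\frac{S+k\hat q}{k+1}.\]
Then $u-x=\frac k{k+1}(\hat q-q)$. Both $u$ and $\hat q$ are within $O(\gamma/k)$ of $x$, so $f$ and $f_x$ differ by $O(\gamma^2/k^2)$ at these points. Weak convexity of $f_x$ gives
\begin{align}
(k+1)\phi(x)&\le(k+1)f_x(u)+\tfrac{k^3}2\norm{\hat q-q}^2+O(\gamma^2/k)\notag\\
&\le f_x(S)+kf_x(\hat q)+\tfrac\mu2\norm{\hat q-S}^2+\tfrac{k^3}2\norm{\hat q-q}^2+O(\gamma^2/k)\notag\\
&\le f_x(S)+k\phi(q)+\tfrac\mu2\norm G^2+O(\gamma^2/k).\label{eq:three}
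\end{align}
Replacing $q$ by $x_{(1+z/k)\xi}$ changes $k\phi(q)$ by $O(k\sigma\gamma^2)=O(\gamma^2/k)$.

Next put
\[\vartheta=\log|1+z/k|,\qquad\omega=(1+\beta)b/\ell,\qquad\zeta'=e^{-k\vartheta+i(\omega-b)}.\]
Then $z=a+ib+O(b^2)$, $k\vartheta=a+O(b^2)$ and $\zeta'-\zeta=i\omega+O(b^2)$. Let $q'=x_{\zeta'\xi}$, so that $q'-S=[i\omega\xi]+O((\sigma+|b|)\gamma)$. Apply \eqref{eq:b1} with the test point $\hat q'$, use $\phi(q')\ge f(\hat q')$, and eliminate $f_x(S)$ by \eqref{eq:three}. This gives
\begin{multline*}
\phi(x_{\zeta'\xi})+k\phi(x_{(1+z/k)\xi})-(k+1)\phi(x_\xi)\\
\ge(1+\beta)\ip G{q'-S}-\tfrac\ell2\norm{q'-S}^2-\tfrac\ell2\norm G^2-O(\gamma^2/k).
\end{multline*}
Average over $|\xi|=e^t$. Up to an error $O((k^{-1}+b_0)\gamma^2)$, the right side becomes
\[
s^2e^{2t}\Big((1+\beta)\omega b-\frac\ell2\omega^2-\frac\ell2(a^2+b^2)\Big)\ge\frac\ell2e^{2t}\gamma^2\Big(\frac1{\sin^2\theta^\star}-\frac1{\sin^2\theta}\Big).
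\]
Let $\bar\phi(t)$ be the mean of $\phi(x_\xi)$ over $|\xi|=e^t$. For large $k$ and small $b_0$ we conclude that
\begin{equation}\label{eq:convex}
\bar\phi(t-k\vartheta)+k\bar\phi(t+\vartheta)-(k+1)\bar\phi(t)\ge c\gamma^2\qquad(|t|\le1).
\end{equation}

On $[-2,2]$ the function $\bar\phi$ is Lipschitz with constant $K=Ck\gamma s$. So $\bar\phi(t)-Kt^2$ attains its maximum over $[-2,2]$ at some $|t|\le1$. At that point the left side of \eqref{eq:convex} is at most $K(k^2+k)\vartheta^2=O(k|b|\gamma^2)$. This contradicts \eqref{eq:convex} once $kb_0$ is small.
\end{proof}

\subsection{Proof of Lemma \ref{lem:poly}}

\begin{proof}
Let $\Xi$ be the exterior conformal map of $\Omega$ with $\Xi'(\infty)>0$. By symmetry it maps $(1,\infty)$ onto itself. So (F2) gives $\Xi(e^v)=1+c\,v^\alpha(1+o(1))$ as $v\to0$ with $\re v\ge0$, where $c>0$.

We claim that $|\Xi(w)|\le1+Ct^\alpha$ on $|w|=e^t$ for $0<t\le1$. It suffices to treat small $t$. Write $w=e^v$ with $v=t+i\vartheta$ and $|\vartheta|\le\pi$.
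\begin{itemize}
\item If $|v|$ is small and $|\vartheta|/t$ exceeds a large constant, then $\re v^\alpha\le-c|v|^\alpha$, because $1<\alpha<2$. Hence $|\Xi(w)|\le1$.
\item If $|\vartheta|=O(t)$, the expansion gives the claim.
\item If $|v|$ is bounded away from zero, then $|\Xi(w)|<1$ for small $t$, since $\Omega\setminus\{1\}$ lies in the open unit disc.
\end{itemize}

For $\zeta\in\Omega$, expansion at infinity defines the Faber polynomials $Q_k$, of degree $k$:
\[\frac{\Xi'(w)}{\Xi(w)-\zeta}=\sum_{k\ge0}Q_k(\zeta)w^{-k-1}.\]
By Koebe's quarter theorem the left side has modulus at most $4/(|w|-1)$. Cauchy's estimate on $|w|=1+1/(k+1)$ then gives $|Q_k(\zeta)|\le4e(k+1)$.

Cauchy's formula gives $\zeta^j=\sum_ka_kQ_k(\zeta)$, where $a_k=\frac1{2\pi i}\oint_{|w|=e^t}\Xi(w)^jw^{-k-1}dw$. For $t=(M/j)^{1/\alpha}$ the claim yields $|a_k|\le e^{CM-kt}$. Since $1/t\le j\le e^M$, truncating the series at degree $C'M/t$ leaves an error of at most $e^{-M}$. Take real parts of the coefficients, which preserves the bound because $\Omega$ is symmetric. If the degree exceeds $j$, use $\zeta^j$ itself.
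\end{proof}

\subsection{Proof of Lemma \ref{lem:descent}}

\begin{proof}
Inequality \eqref{eq:b2} with $y=x$ gives $f(x)\ge f(S(x))+2c_0\norm{G(x)}^2$. Hence $\inf f\le\cV\le f$.

Put $e=x'-S(x)$ and $G'=G(x')$. Apply \eqref{eq:b2} at $x'$ with $y=S(x)=S(x')+G'-e$:
\[
f(S(x'))\le f(S(x))-2c_0\norm{G'}^2+(1-\mu)\ip{G'}e+\tfrac\ell2\norm e^2\le f(S(x))-c_0\norm{G'}^2+C\norm e^2 .
\]
This is the descent inequality.

Finally let $u=\prox_{\lambda f}(x)-x$. Then $f(x+u)+\frac1{2\lambda}\norm u^2\le f(S)+\frac1{2\lambda}\norm G^2$. Combining this with \eqref{eq:b2} at $y=x+u$ gives $(\lambda^{-1}-\ell)\norm u^2\le C\norm G(\norm u+\norm G)$. Hence $\norm u=O(\norm G)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:real}}

\begin{proof}
The constants in this proof do not depend on $\tau$. Define $G$ by \eqref{eq:G}. Put $G_1=H/(1+\beta)$ and $w=\nabla f-(1-\mu)G_1$. Then
\begin{equation}\label{eq:w}
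G=G_1+\frac{1-\chi}{1-\mu}w,\qquad\nabla f-(1-\mu)G=\chi w .
\end{equation}
Also $\norm{w-\ell G_1}=\norm{\nabla f-H}\le s'\ell\norm{G_1}$, where $s'=s/\sin\theta^\star<1$. Squaring gives
\begin{equation}\label{eq:slack}
2\ell\ip wG\ge2\ell\ip w{G_1}\ge(1+c)\norm w^2 .
\end{equation}
It follows that $\norm w\asymp\norm G\asymp\norm H\asymp\norm{\nabla f}$ and $\ip{\nabla f}G\ge0$. Moreover $\norm{\nabla w},\norm{\nabla G}=O(\tau)$.

\emph{Placing a kink at the desired step.} Define
\begin{gather*}
a=\frac{\ip wG}{1-\tau^2},\qquad\hat a=a-\ip{\nabla a}G,\qquad v=w-(1-\tau^2)\nabla a,\\
N=\frac{vv^\top}{1-\tau^2}+\tau^2\big(\norm G^2I-GG^\top\big).
\end{gather*}
We have $\norm{\nabla a}=O(\tau\norm w)$, $\hat a=(1+O(\tau))a$ and $\ip vG=(1-\tau^2)\hat a$. So $N$ is positive definite away from $x^\star$, with $NG=\hat av$ and $G^\top NG=(1-\tau^2)\hat a^2$.

By (F1) there is a smooth map $\omega$ from $\RR^d\setminus\{x^\star\}$ into a unit sphere with $\nabla\omega^\top\nabla\omega=N/(\tau a)^2$. Put $Z=\tau a\omega$. At a point $x\ne x^\star$ consider the convex function
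\[\Gamma(u)=\norm{Z+\nabla Z\,u}-a-\ip{\nabla a}u .\]
Since $\omega$ is orthogonal to $\nabla\omega\,u$,
\[\norm{Z+\nabla Z\,u}^2=\tau^2(a+\ip{\nabla a}u)^2+u^\top Nu .\]
At $u=-G$ this equals $\hat a^2$. Therefore
\begin{equation}\label{eq:kink}
\Gamma(-G)=0,\qquad\nabla\Gamma(-G)=\tau^2\nabla a-v-\nabla a=-w .
\end{equation}
The same formula shows that $\Gamma(u)\le(1+O(\tau))\norm w\norm u-(1-\tau)a$.

\emph{Extending across $x^\star$.} Choose $t_0>0$ so small that $\chi=0$ wherever $f\le f(x^\star)+t_0$. Put $\zeta=\psi((f-f(x^\star))/t_0)$. Where $\nabla\zeta\ne0$ we have $\norm{\nabla f}^2\le2\tau(f-f(x^\star))\le\tau t_0$. Hence
\[0\le\ip{\nabla\zeta}G\le\norm{\nabla\zeta}\norm G=O(\tau),\qquad t_0\norm{\nabla\zeta}=O(\norm w).\]
Define
\[F=\big(f+\tfrac\mu2\norm\cdot^2,\ \ \zeta Z,\ \ a+\tau t_0(1-\zeta)\big),\]
which is smooth on $\RR^d$. The norm of its second component is everywhere strictly less than its third component. So $h\circ F+m=f$, and $h$ is linear near $F(x^\star)$. The model is
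\[
f_x(x+u)=f(x)+\ip{\nabla f(x)}u-\tfrac\mu2\norm u^2+\max\{0,\tilde\Gamma(u)\},
\]
where $\tilde\Gamma\equiv-\tau t_0$ at $x=x^\star$, and elsewhere
\[
\tilde\Gamma(u)=\norm{\zeta(Z+\nabla Z\,u)+\ip{\nabla\zeta}uZ}-a-\ip{\nabla a}u-\tau t_0\big(1-\zeta-\ip{\nabla\zeta}u\big).
\]

\emph{The model inequality.} We have $\tilde\Gamma(u)\le\Gamma(u)+O(\tau\norm w\norm u)$. The arithmetic--geometric mean inequality and \eqref{eq:slack} give, for small $\tau$,
\[
\tilde\Gamma(u)\le(1+O(\tau))\frac{\norm w^2}{4a}\norm u^2\le\frac{\ell-\tau}2\norm u^2 .
\]
As $\norm{\nabla^2f}\le\tau$, the difference $f_x(x+u)-f(x+u)$ lies between $-\frac{\mu+\tau}2\norm u^2$ and $\frac\beta2\norm u^2$. This proves part 1 of Assumption~\ref{ass} once $\tau\le\beta-\mu$.

\emph{The step.} By \eqref{eq:w}, the optimality condition for $S(x)=x-G$ says that $-\chi w$ is a subgradient of $\max\{0,\tilde\Gamma\}$ at $-G$.

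If $\zeta(x)=1$, then $\nabla\zeta(x)=0$ and $\tilde\Gamma=\Gamma$. The condition then follows from \eqref{eq:kink} and $0\le\chi\le1$.

If $\zeta(x)<1$, then $\chi(x)=0$, and it suffices to show $\tilde\Gamma(-G)\le0$. This is clear at $x^\star$. Elsewhere, at $u=-G$, the vector inside the norm has component $\tau(\zeta\hat a-a\ip{\nabla\zeta}G)$ along $\omega$, of modulus at most $\tau\hat a$. Its orthogonal part has norm $\zeta\sqrt{1-\tau^2}\,\hat a$. So its norm is at most $\hat a$, while the remaining terms of $\tilde\Gamma(-G)$ sum to at most $-\hat a$.
\end{proof}

\end{document}
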